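# On the Number of Arms Needed for Optimality in Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Active Hypothesis Testing (AHT), an agent samples from $K$ arms to identify one of $m$ hypotheses. Vijayan (2026) described the optimal fixed-budget error exponent by a Hamilton-Jacobi-Isaacs (HJI) equation, in which the arms appear only through the upper envelope of $K$ functions. We ask how many of the arms have to be kept. For static and for sequential tests, $O(m^2)$ arms always attain the optimum. We show that adaptive fixed-budget tests admit no such bound, even with three hypotheses and Bernoulli arms, and we determine what replaces it. For all $m\ge3$ and $\epsilon\in(0,1)$, the worst-case number of arms needed to retain a fraction $1-\epsilon$ of the exponent lies between $c\,\epsilon^{-(m-1)}$ and $m(e/\epsilon)^{m-1}$, where $c>0$ is absolute. Retaining a fraction $\delta$, with $(\log m)/m\ll\delta\ll1$, takes $e^{(1+o(1))\delta m}$ arms. For bounded likelihood ratios and fixed $m$, the answer is $\Theta(\epsilon^{-(m-1)/2})$. The main tool is a state-dependent change of time in the HJI equation.

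## 1. Introduction

We study Active Hypothesis Testing with a fixed budget. One of $m$ known bandit models generates the data. An agent pulls $T$ arms, each chosen in the light of the earlier samples, and then names a model. The best worst-case exponential rate for its error probability is the exponent $R^{go}_\infty$ of Komiyama et al. (2022). Vijayan (2026) identified this exponent with the value of a differential game whose Hamiltonian is a maximum $H=\max_a H_a$, with one term per arm.

This form of $H$ raises a question. An arm that never reaches the envelope can be discarded, but the envelope may have arbitrarily many pieces, and the exponent is the value of the solution at a single point. *How many of the pieces does this one number depend on?* In practical terms, an experimenter must choose which instruments to build from a large catalogue, and may then use them adaptively. How many are needed?

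In classical experimental design, the answer is small and does not depend on the catalogue (Elfving, 1952). The same is true of static tests, sequential tests, and adaptive tests between two hypotheses. We show that adaptive fixed-budget tests behave differently as soon as $m\ge3$.

**Contributions.** Let $N_m(\epsilon)$ be the worst-case number of arms needed to retain a fraction $1-\epsilon$ of the exponent.

- **The general law.** We prove $c\,\epsilon^{-(m-1)}\le N_m(\epsilon)\le m(e/\epsilon)^{m-1}$ for all $m\ge3$ and $\epsilon\in(0,1)$. The upper bound does not depend on the number of arms, the alphabet, or the size of the divergences.
- **A sharp constant for small fractions.** If $(\log m)/m\ll\delta\ll1$, then $\log N_m(1-\delta)\sim\delta m$. Thus $\log N_m(\epsilon)\sim(m-1)\log(1/\epsilon)$ both in this regime and as $\epsilon\to0$.
- **Bernoulli arms.** With three hypotheses and binary samples, $1/\epsilon-2$ arms can already be necessary.
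- **Bounded likelihood ratios.** Under any fixed bound on the likelihood ratios, the power of $1/\epsilon$ drops from $m-1$ to exactly $(m-1)/2$.

Section 2 sets up the problem and discusses earlier work. Section 3 develops the tools from the HJI equation. Sections 4 and 5 treat general arms and bounded likelihood ratios, and Section 6 lists what remains open. Complete proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

An *instance* consists of full-support distributions $\nu^i_a$ on a finite alphabet $\mathcal X$, for hypotheses $i\in[m]$ and arms $a\in[K]$. For nonempty $A\subseteq[K]$, let $R(A)$ be the best value of
$$\min_{i}\ \liminf_{T\to\infty}-\frac1T\log \mathbb P_{\nu^i}(\hat i_T\ne i)$$
over adaptive algorithms that know $T$ and pull only arms in $A$. We write $R=R([K])=R^{go}_\infty$.

**Definition 2.1.** $N_m(\epsilon)$ is the least $N$ such that every instance with $m$ hypotheses has a set $A$ of at most $N$ arms with $R(A)\ge(1-\epsilon)R$. For $\Gamma>1$, $N^\Gamma_m(\epsilon)$ is defined in the same way over instances with $\nu^i_a(x)\le\Gamma\nu^j_a(x)$ for all $a,i,j,x$.

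**The game.** A *game* is a finite family of nonempty compact velocity sets $C_a\subset\mathbb R^m_+$. At each time $t\in[0,1]$, the Agent picks an allocation $w_t\in\Delta_K$ and Nature picks $v_{t,a}\in C_a$ for every arm. The state follows
$$\dot y_t=\sum_a w_t(a)\,v_{t,a},\qquad y_0=0 .$$
The Agent maximizes the second-smallest coordinate $g(y)=y_{(2)}$ of the terminal state, and Nature minimizes it. Put
$$H_a(p)=\min_{v\in C_a}p\cdot v,\qquad H_A=\max_{a\in A}H_a,\qquad H=H_{[K]}.$$
On $\mathbb R^m_+$ these functions are nonnegative, nondecreasing and positively homogeneous.

An instance defines the game with $C_a=\{(D(Q\|\nu^i_a))_{i\in[m]}:Q\in\Delta_{\mathcal X}\}$. By Theorem 4.1 and Lemma 4.2 of Vijayan (2026), $R(A)$ is the value of this game restricted to $A$, and
$$H_a(p)=-\log\sum_{x\in\mathcal X}\prod_{i}\nu^i_a(x)^{p_i}\qquad(p\in\Delta_m).\tag{1}$$
We use the notation $R$ and $R(A)$ for the values of any game. We write $e_i$ for the coordinate vectors and $\mathbb 1_S$ for the indicator vector of $S\subseteq[m]$.

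### 2.1. Prior Bounds on the Number of Arms

For $m=2$, Hayashi (2009) proved that the arm with the largest Chernoff information is optimal on its own. Hence $N_2(\epsilon)=1$.

For static sampling, Nitinawarat et al. (2013) obtained
$$R_{static}=\max_{w\in\Delta_K}\min_{i<j}\max_{s\in[0,1]}\sum_a w(a)H_a\big(se_i+(1-s)e_j\big).$$
Freezing the optimal $s$ for each pair leaves a matrix game with $\binom m2$ columns, so $\binom m2$ arms attain $R_{static}$. Similarly, the sequential design of Chernoff (1959) solves a matrix game with $m-1$ columns for each hypothesis, so it needs at most $m(m-1)$ arms.

For adaptive fixed-budget tests with $m\ge3$, Nitinawarat et al. (2013), Komiyama et al. (2022) and Vijayan (2025; 2026) take the set of arms as given. We know of no earlier bound on $N_m(\epsilon)$, or even a proof that it is finite. The Lipschitz estimate for $H$ in Vijayan (2026), combined with a net of the simplex, gives a count of order $(\log(1/\nu_{\min})/(\epsilon R))^{m-1}$, where $\nu_{\min}$ is the smallest probability. This count is unbounded over instances.

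Our upper bounds borrow two devices. One is the grid rounding used for approximate Pareto sets (Papadimitriou & Yannakakis, 2000). The other is polytope approximation of convex bodies (Dudley, 1974; Bronshtein & Ivanov, 1975). The new work lies in bounding the loss relative to $R$, which may be far smaller than $\max_{\Delta_m}H$, and in constructing games where Nature can profit from a gap anywhere in a full-dimensional part of the envelope.

## 3. A Change of Time in the HJI Equation

We begin with three bounds that relate $R$ to values of $H$ (proof in Appendix B.1).

**Lemma 3.1.** *The following hold in every game.*

*(a) $H(p)\ge R\,(\|p\|_1-\|p\|_\infty)$ for all $p\in\mathbb R^m_+$.*

*(b) If a compact convex set $P'\subseteq\Delta_m$ meets every edge of $\Delta_m$, then $R\ge\min_{P'}H$.*

*(c) Let $\lambda\ge2$. Suppose that $H(e_i+e_j)\ge1$ for all $i\ne j$, and that $H(r)\ge1$ for all $r\in[0,1]^m$ with $\|r\|_1=\lambda$. Then $R\ge1/\lambda$.*

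Part (a) is a relative of the volume bound of Berlekamp (1964). Part (b) is a standard comparison, in the spirit of the approachability approach of Vijayan (2025). We mostly apply (b) to the convex hull of the edge midpoints,
$$P=\{p\in\Delta_m:\|p\|_\infty\le1/2\}.$$

The next result is our main tool. It shows that $1/R$, the budget needed per unit of exponent, is stable under small displacements of the set $\{H\ge1\}$. No Lipschitz constant appears (proof in Appendix B.2).

**Proposition 3.2.** *Let two games have Hamiltonians $H,H'$ and values $R>0$ and $R'$. Let $\eta>0$, and suppose that for all $q\in\mathbb R^m_+$,*
$$H(q)\ge1\quad\Longrightarrow\quad H'\big(q+\eta\,\mathbb 1_{\operatorname{supp}q}\big)\ge1.\tag{2}$$
*Then $1/R'\le1/R+m\eta$.*

Informally, the Agent in the second game pays $\eta$ extra units of time for each unit of evidence against a surviving hypothesis. A hypothesis can be dropped once it has accumulated $R$ units, so the total delay is at most $m\eta R$.

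## 4. The Number of Arms in the General Case

We select arms by looking at the set $\{H\ge1\}$ along a grid (proof in Appendix C.1).

**Lemma 4.1.** *Consider a game with $R=1$, and let $\eta>0$. There is a set $A$ of at most $m\binom{\lceil1/\eta\rceil+m-1}{m-1}$ arms such that $H_A(q)\ge1$ at every $q\in\eta\mathbb Z^m_+$ with $H(q)\ge1$. It satisfies $R(A)\ge1/(1+m\eta)$.*

Up to the base of the exponential, no selection rule does better (proof in Appendix C.2).

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $m\ge3$ and $\epsilon\in(0,1)$,*
$$c\left(\frac1\epsilon\right)^{m-1}\le N_m(\epsilon)\le m\left(\frac e\epsilon\right)^{m-1}.$$
*The lower bound holds with $|\mathcal X|=m$.*

*Proof Sketch.* The upper bound follows from Lemma 4.1. For the lower bound we take an arm for each $q$ in a fine subset of $P$, with $H_q$ a pyramid of height 1 whose apex lies above $q$. The full game has value nearly 1. Each pyramid exceeds $1-\epsilon$ on a fraction $\epsilon^{m-1}$ of the simplex, so a small set of arms leaves a gap. Nature plays the costate in this gap first, and then commits to a pair of hypotheses at the last safe moment. □

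In particular, polynomially many arms guarantee only a fraction $O((\log m)/m)$ of the exponent. For small fractions, the lower bound of Theorem 4.2 has the right constant in the exponent (proof in Appendix C.3).

**Theorem 4.3.** *Let $m\to\infty$ and $\delta=\delta_m\to0$, with $\delta m/\log m\to\infty$. Then*
$$\log N_m(1-\delta)=(1+o(1))\,\delta m .$$

The numerical example of Vijayan (2026) has three hypotheses and Bernoulli arms. Even in this class, no fixed number of arms attains the optimum (proof in Appendix C.4).

**Proposition 4.4.** *For every $N\ge1$ and $0<\epsilon<1/(N+2)$, there is an instance with $m=3$ and $|\mathcal X|=2$ in which $R(A)<(1-\epsilon)R$ whenever $|A|\le N$.*

## 5. Arms with Bounded Likelihood Ratios

The pyramids in Theorem 4.2 arise from samples that almost rule out a hypothesis. When such samples are excluded, the power of $1/\epsilon$ is halved (proof in Appendix D).

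**Theorem 5.1.** *For every $m\ge3$ and $\Gamma>1$ there are constants $c_1,c_2>0$ such that*
$$c_1\,\epsilon^{-(m-1)/2}\le N^\Gamma_m(\epsilon)\le c_2\,\epsilon^{-(m-1)/2}\qquad\text{for all }\epsilon\in(0,1).$$
*The lower bound holds with $|\mathcal X|=2m$ and all probabilities at least $1/(4m)$.*

*Proof Sketch.* Proposition 3.2 lets us tolerate an error of order $\epsilon(R+H^2/R)$ in the Hamiltonian. We approximate $H$ separately on each dyadic scale. The required relative precision falls as the scale grows, so the counts form a geometric series. For the lower bound, we replace the pyramids by paraboloids, which come from Möbius images of a regular simplex on a sphere. □

## 6. Conclusion

Static and sequential designs are supported on $O(m^2)$ arms. An adaptive fixed-budget design may need a different arm for each costate in an $(m-1)$-dimensional region, because Nature can exploit any costate that is left uncovered. The change of time in Proposition 3.2 shows that a grid of this dimension is always enough.

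Three questions remain open. First, for fixed $\epsilon$ and large $m$, we place $N_m(\epsilon)^{1/m}$ asymptotically between $1/\epsilon$ and $e/\epsilon$, but do not determine its limit. Second, we do not know the right power of $1/\epsilon$ for alphabets smaller than $m$. Third, we have not tracked the dependence on $m$ in Theorem 5.1.

## A. Background on differential games and viscosity solutions

Let $u(y,s)$ be the value of a game started at $y$ with time $s$ remaining. Nature chooses a velocity for each arm separately, so the upper and lower Hamiltonians both equal $H$. A *supergradient* $(p,\sigma)$ of a function of $(y,s)$ is the gradient of a $C^1$ function that touches it locally from above. If the function is nondecreasing in $y$, then $p\ge0$.

We use two standard facts, valid for any Lipschitz terminal cost $g$ (Evans & Souganidis, 1984; Ishii, 1984).

- **Representation.** The value $u$ is the infimum, over Nature's non-anticipative strategies, of the supremum of the terminal cost over the Agent's measurable controls. It is Lipschitz, and it is the viscosity solution of $\partial_su=H(\nabla u)$ with $u(\cdot,0)=g$. In particular, its supergradients satisfy $\sigma\le H(p)$ for $s>0$.
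- **Comparison.** Call a Lipschitz function $f$ a *subsolution* if $f(\cdot,0)\le g$ and its supergradients satisfy $\sigma\le H(p)$ for $s>0$. Every subsolution satisfies $f\le u$.

For $g(y)=y_{(2)}$, rescaling time gives $u(0,s)=sR$. Multiplying all velocities by a positive constant multiplies $H$ and every $R(A)$ by that constant. Adding $(\beta,\dots,\beta)$ to all velocities adds $\beta$ to $R$, and adds $\beta\|p\|_1$ to $H$ on $\mathbb R^m_+$. Comparison therefore gives, for two games and $\beta\ge0$,
$$H\le H'+\beta\ \text{ on }\Delta_m\quad\Longrightarrow\quad R\le R'+\beta.\tag{3}$$

When $R=0$, any single arm is optimal. In the upper bounds we therefore assume $R>0$. In the lower bounds we pass from games to instances as follows.

**Lemma A.1.** *Suppose a game has $C_a=\{v_{a,x}:x\in\mathcal X\}$, with repetitions allowed, and $\min_x(v_{a,x})_i=0$ for all $a,i$. If $R(A)<(1-\epsilon)R$ whenever $|A|\le N$, then some instance on $\mathcal X$ has the same property.*

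*Proof.* Let $\nu^i_a(x)=e^{-L(v_{a,x})_i}/Z_{a,i}$, where the normalizer satisfies $1\le Z_{a,i}\le|\mathcal X|$. By (1), the Hamiltonian of arm $a$ is within $\log|\mathcal X|$ of $LH_a$ on $\Delta_m$. By (3), the exponent of each set $A$, divided by $L$, tends to $R(A)$ as $L\to\infty$. The finitely many strict inequalities persist for large $L$. □

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

(a) Nature always plays velocities that minimize $p\cdot v$. The terminal state $y$ then satisfies $p\cdot y\le H(p)$. Its coordinates are nonnegative, and all but at most one are at least $g(y)$. Hence $p\cdot y\ge g(y)(\|p\|_1-\|p\|_\infty)$.

(b) Let $f(y,s)=\min_{p\in P'}p\cdot y+s\min_{P'}H$. The set $P'$ contains a point supported on the two smallest coordinates of $y$, so $f(\cdot,0)\le g$. Every supergradient of $f$ has $p\in P'$ and $\sigma=\min_{P'}H$. Thus $f$ is a subsolution, and we evaluate it at $(0,1)$.

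(c) Let $\mathcal R=\{r\in[0,1]^m:2\le\|r\|_1\le\lambda\}$, and put
$$f_0(y,s)=\min_{r\in\mathcal R}\frac{r\cdot y+s}{\|r\|_1},\qquad f=\max(f_0,g).$$
Taking $r=e_i+e_j$ for the two smallest coordinates shows that $f(\cdot,0)=g$. At a point where $f_0\le g$, a function touching $f$ from above also touches $g$, so $\sigma=0\le H(p)$.

Now take a point where $f_0>g$. The vector $l$ with $l_i=f_0(y,s)-y_i$ has at least two positive entries. We have $r\cdot l\le s$ on $\mathcal R$, with equality exactly at the minimizers defining $f_0$. These minimizers therefore form a face $\mathcal F$ of $\mathcal R$. The set $\{(r,1)/\|r\|_1:r\in\mathcal F\}$ is a projective image of a convex set and so is convex. It is therefore the set of all supergradients at this point.

Each $r\in\mathcal F$ maximizes $r\cdot l$ over $\mathcal R$. So either $\|r\|_1=\lambda$, or $r_i=1$ whenever $l_i>0$. In both cases $H(r)\ge1$, which is the inequality $\sigma\le H(p)$. Thus $f$ is a subsolution, and $R\ge f(0,1)\ge1/\lambda$. □

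### B.2. Proof of Proposition 3.2

Let $\bar u=\min(u,R)$. This is the value of the first game with terminal cost
$$\bar g(y)=\min(g(y),R)=g\big(\min(y_1,R),\dots,\min(y_m,R)\big).$$
Extend it by $\bar u(y,s)=\bar g(y)$ for $s<0$. It is nondecreasing in $y$. Coordinates never decrease during play, so $\bar u$ is also nondecreasing in $s$, and it does not depend on $y_i$ in the range $y_i\ge R$. Every supergradient of $\bar u$, at any $(y,s)\in\mathbb R^{m+1}$, therefore satisfies
$$p\ge0,\qquad 0\le\sigma\le H(p),\qquad p_i=0\ \text{ if }y_i>R.\tag{4}$$
For $s\le0$ the middle condition holds because $\bar u(y,\cdot)$ is constant to the left of $s$, which forces $\sigma=0$.

Fix $\delta>0$. Choose a smooth, Lipschitz, nonincreasing function $\psi\ge0$ with $\psi(x)=R+\delta-x$ for $x\le R$. Define
$$f(y,s)=\bar u\Big(y,\ s-\eta\sum_i\psi(y_i)\Big).$$
Then $f$ is Lipschitz and $f(\cdot,0)=\bar g\le g$. The change of variables is a diffeomorphism. So each supergradient of $f$ has the form $(p',\sigma)$, where $p'_i=p_i-\sigma\eta\psi'(y_i)$ and $(p,\sigma)$ satisfies (4). Since $\psi'(y_i)=-1$ whenever $p_i>0$,
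$$p'\ge p+\sigma\eta\,\mathbb 1_{\operatorname{supp}p}.$$
If $\sigma=0$, then $\sigma\le H'(p')$ trivially. If $\sigma>0$, then $q=p/\sigma$ has $H(q)\ge1$, and (2) gives $H'(p')\ge\sigma$.

Thus $f$ is a subsolution for the second game. At $s=1+m\eta(R+\delta)$ we obtain $R=f(0,s)\le sR'$. Letting $\delta\to0$ finishes the proof. □

## C. Proofs for Section 4

### C.1. Proof of Lemma 4.1

Let $U=\{k\in\mathbb Z^m_+:H(\eta k)\ge1\}$, which is nonempty by Lemma 3.1(a). For each coordinatewise minimal $k\in U$, keep one arm with $H_a(\eta k)\ge1$. Every element of $U$ dominates a minimal one, so $H_A(\eta k)\ge1$ on all of $U$.

To count the arms, let $k$ be minimal and let $k_j$ be a largest entry. Then $k_j\ge1$ and $k'=k-e_j\notin U$. Lemma 3.1(a) gives
$$\sum_{i\ne j}k_i-1\le\|k'\|_1-\|k'\|_\infty<1/\eta .$$
Hence $\sum_{i\ne j}k_i\le\lceil1/\eta\rceil$. Two distinct minimal elements cannot agree outside coordinate $j$. There are therefore at most $\binom{\lceil1/\eta\rceil+m-1}{m-1}$ of them for each $j$.

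Finally, suppose $H(q)\ge1$. Rounding $q$ up to the grid gives a point of $\eta U$ that is at most $q+\eta\mathbb 1_{\operatorname{supp}q}$. So (2) holds with $H'=H_A$, and Proposition 3.2 gives the bound on $R(A)$. □

### C.2. Proof of Theorem 4.2

**Upper bound.** Scale the game so that $R=1$, and apply Lemma 4.1 with $\eta=\epsilon/(m(1-\epsilon))$. Then $R(A)\ge1-\epsilon$ and $\lceil1/\eta\rceil+m-1\le m/\epsilon$. Since $m^{m-1}/(m-1)!=\prod_{k=1}^{m-1}(1+1/k)^k\le e^{m-1}$,
$$|A|\le m\,\frac{(m/\epsilon)^{m-1}}{(m-1)!}\le m(e/\epsilon)^{m-1}.$$

**The hard game.** Fix $n$. Take one arm for each $q\in P$ that is an average of $n$ edge midpoints, with repetitions allowed. Put
$$C_q=\{e_x/q_x:\ q_x>0\},\qquad\text{so that}\qquad H_q(p)=\min_{x:\,q_x>0}p_x/q_x .$$
Each $q$ has at least two positive entries, so Lemma A.1 applies with $|\mathcal X|=m$.

Write any $p\in P$ as a convex combination of the midpoints, with weights $\alpha_{ij}$. Since $\sum_{i<j}\lfloor(n+m^2)\alpha_{ij}\rfloor\ge n$, some arm satisfies $q\le(1+m^2/n)p$. By Lemma 3.1(b),
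$$R\ge1/(1+m^2/n).\tag{5}$$

**Claim.** *Let $h>0$. If some $p\in\Delta_m$ has $H_A(p)\le h$ and $\|p\|_\infty\le h/2$, then $R(A)\le h$.*

Nature plays in two phases, as in the three-message argument of Berlekamp (1964). It first uses velocities that minimize $p\cdot v$, so that $p\cdot y\le ht$ at time $t$. If $g(y)$ never reaches $h$, we are done.

Otherwise, let $t$ be the first time at which $g(y)=h$. Let $i,j$ index the smallest and second-smallest coordinates at that time, so that $y_i\le y_j=h$. Then
$$ht\ge p\cdot y\ge h-p_i(h-y_i)\ge h-\tfrac h2(h-y_i),$$
which rearranges to $y_i+2(1-t)\le h$.

Every arm other than $(e_i+e_j)/2$ has a positive entry $q_x$ with $x\notin\{i,j\}$. From time $t$ on, Nature answers such an arm with $e_x/q_x$, and answers the arm $(e_i+e_j)/2$ with $2e_i$. Then $y_j$ stays at $h$, and $y_i$ ends at most at $h$. This proves the claim.

Using the second phase from the start shows that $R(A)=0$ if $A$ omits a midpoint. Hence $N_m(\epsilon)\ge\binom m2$.

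**Counting.** Suppose that
$$N\epsilon^{m-1}+m\left(\tfrac{1+\epsilon}2\right)^{m-1}<1.$$
By continuity, there is $h\in(0,1-\epsilon)$, independent of $n$, with $N(1-h)^{m-1}+m(1-h/2)^{m-1}<1$. Under the uniform distribution on $\Delta_m$, the set $\{H_q\ge h\}=\{p\ge hq\}$ has probability $(1-h)^{m-1}$. The set $\{p_i\ge h/2\}$ has probability $(1-h/2)^{m-1}$.

So every $A$ with $|A|\le N$ satisfies the hypothesis of the claim. By (5), $R(A)\le h<(1-\epsilon)R$ once $n$ is large. With Lemma A.1, we conclude that
$$N_m(\epsilon)\ge\Big(1-m\big(\tfrac{1+\epsilon}2\big)^{m-1}\Big)\,\epsilon^{-(m-1)}.$$

If $m(\frac{1+\epsilon}2)^{m-1}\le7/8$, this is the required bound. Otherwise $\epsilon>2z-1$, where $z=(7/(8m))^{1/(m-1)}\in(1/2,1)$. Since $2z-1=z^2\big(1-(1/z-1)^2\big)$,
$$\epsilon^{m-1}\ge\left(\frac7{8m}\right)^2\big(1-(1/z-1)^2\big)^{m-1}.$$
The last factor is positive for every $m\ge3$. It tends to 1, because $1/z-1=O((\log m)/m)$. So in this case $\binom m2\ge c\,\epsilon^{-(m-1)}$ with an absolute $c>0$. □

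### C.3. Proof of Theorem 4.3

Theorem 4.2 gives $\log N_m(1-\delta)\ge(m-1)\delta+\log c$. For the upper bound, scale the game so that $R=1$. Fix $\gamma>0$ and set
$$\lambda=1/\delta,\qquad \ell=(1+\gamma)\delta m,\qquad n=\Big\lceil\frac{\delta m}{2\log\lambda}\Big\rceil .$$
The assumptions give $\lambda\to\infty$, $n\to\infty$ and $m/n\sim2\lambda\log\lambda$. We take $m$ large throughout.

**Choice of arms.** Start with the arms of Lemma 4.1 for $\eta=1/n$. Their number is at most $m(2em/n)^n=e^{(1/2+o(1))\delta m}$.

We add further arms using the standard random construction of Turán systems (Erdős & Spencer, 1974). For each $k\in[m-1]$, draw $\lceil me^\ell\rceil$ independent uniform $(k+1)$-subsets of $[m]$. Consider a set $B\subseteq[m]$ with
$$|B|\ge k+me^{-\ell/(k+1)}.\tag{6}$$
It contains a given draw with probability at least $((|B|-k)/m)^{k+1}\ge e^{-\ell}$. So it contains none of them with probability at most $e^{-m}$. As $2^me^{-m}<1$, we can fix the draws for each $k$ so that every $B$ satisfying (6) contains one.

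For each drawn $(k+1)$-set $S$, Lemma 3.1(a) gives an arm with $H_a(\mathbb 1_S/k)\ge1$, and we add this arm. The resulting set $A$ has $\log|A|\le(1+\gamma+o(1))\delta m$.

**Value of the selected arms.** We check the hypotheses of Lemma 3.1(c) for $H_A$. The vectors $e_i+e_j$ are grid points with $H\ge1$, so $H_A(e_i+e_j)\ge1$. It remains to show that every $r\in[0,1]^m$ with $H_A(r)<1$ has $\|r\|_1<\lambda$.

Round $r$ down to a grid point $r'$. Then $H_A(r')<1$, so $H(r')<1$ by Lemma 4.1. Lemma 3.1(a) gives $\|r'\|_1<2$, and therefore $\sum_i(r_i-1/n)_+<2$.

For $0<t\le1/n$, let $B_t=\{i:r_i\ge t\}$ and $k=\lceil1/t\rceil$. The set $B_t$ violates (6). This is trivial if $k\ge m$. If $k<m$, then (6) would give $r\ge\mathbb 1_S/k$ for a drawn set $S$, contradicting $H_A(r)<1$. Since $k\le2/t$ and $k+1\le(1+2/n)/t$,
$$|B_t|\le\min(m,2/t)+m\exp\Big(-\frac{\ell t}{1+2/n}\Big).$$
Integrating over $t$ gives
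$$\|r\|_1=\sum_i(r_i-1/n)_++\int_0^{1/n}|B_t|\,dt\le4+2\log\frac mn+\frac{1+2/n}{1+\gamma}\,\lambda .$$
The right side is less than $\lambda$ for large $m$, because $\log(m/n)=O(\log\lambda)$. Lemma 3.1(c) now gives $R(A)\ge\delta$. Since $\gamma$ was arbitrary, the theorem follows. □

### C.4. Proof of Proposition 4.4

For $n\ge16$, take arms $k=0,\dots,n$ with
$$C_0=\{e_2,\,ne_3\},\qquad C_n=\{e_1,\,ne_3\},\qquad C_k=\Big\{\tfrac nk e_1,\ \tfrac n{n-k}e_2\Big\}\quad(0<k<n).$$

**The full game.** Put $\delta=n^{-1/2}$. Let $P'$ be the triangle with vertices $(\frac12,\frac12,0)$, $(1-\delta,0,\delta)$ and $(0,1-\delta,\delta)$. On $P'$ we have $\delta|p_1-p_2|\le p_3\le\delta$.

If $p_1,p_2\ge\delta$, the arm $k=\lceil np_1/(p_1+p_2)\rceil$ has $0<k<n$ and gives $H(p)\ge(p_1+p_2)/(1+\delta)\ge1-2\delta$. If $p_2<\delta$, then $p_1\ge1-2\delta$ and $np_3\ge\sqrt n(1-3\delta)\ge1$, so arm $n$ gives the same bound. The case $p_1<\delta$ is symmetric. By Lemma 3.1(b), $R\ge1-2\delta$.

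**Small sets of arms.** If $|A|\le N$, some interval $(\alpha,\alpha')\subset[0,1]$ of length $1/(N+1)$ contains no $k/n$ with $k\in A$. Let $r=(\alpha',1-\alpha,1)$. When $k/n\ge\alpha'$, the velocity along $e_1$ has $r\cdot v\le1$. When $k/n\le\alpha$, the velocity along $e_2$ does. So $H_A(r)\le1$, and Lemma 3.1(a) gives
$$R(A)\le\frac1{1+\alpha'-\alpha}=1-\frac1{N+2}.$$
Take $n$ large and apply Lemma A.1. □

## D. Proofs for Section 5

### D.1. Approximating an envelope

The following is the argument of Dudley (1974) and Bronshtein & Ivanov (1975), written for functions.

**Lemma D.1.** *Let $(f_a)$ be a finite family of $C^2$ functions on $[0,1]^d$ whose gradients and Hessians have norm at most $L$. For $\theta\in(0,1]$, some subfamily of size $O_{d,L}(\theta^{-d/2})$ has its maximum within $\theta$ of $\max_af_a$ everywhere.*

*Proof.* After adding $L\|\xi\|^2$ to every $f_a$, we may assume that all are convex. Let $f=\max_af_a$. For each $\xi$, choose a maximizing index $a(\xi)$ and put $v(\xi)=\nabla f_{a(\xi)}(\xi)$. Partition the bounded range of $\xi\mapsto\xi+v(\xi)$ into $O(\theta^{-d/2})$ nonempty cells of diameter at most $\sqrt\theta$. For each cell, choose one preimage $\xi'$ and keep $a(\xi')$. If $\xi$ maps to the same cell as $\xi'$, convexity gives
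$$f(\xi)-f_{a(\xi')}(\xi)\le\big(v(\xi)-v(\xi')\big)\cdot(\xi-\xi')\le\tfrac14\big\|\xi+v(\xi)-\xi'-v(\xi')\big\|^2\le\theta.\qquad\square$$

### D.2. The upper bound in Theorem 5.1

Implied constants depend only on $m$ and $\Gamma$. Put $\beta=\epsilon/(4m+1)$.

**Derivative bounds.** Fix $j$. For $i\ne j$, let $D_i=H(e_i+e_j)$, which is positive by Lemma 3.1(a). For an arm $a$, let $\ell_i=\log(\nu^i_a/\nu^j_a)$, and let $\mathbb E$ denote expectation under $\nu^j_a$. By (1), for $p\in\Delta_m$,
$$H_a(p)=F_a\big((p_i)_{i\ne j}\big),\qquad\text{where}\quad F_a(z)=-\log\mathbb E\,e^{z\cdot\ell}\quad\text{for }z\in[0,1]^{m-1}.$$
We have $D_i\ge-2\log\mathbb Ee^{\ell_i/2}\ge\mathbb E(e^{\ell_i/2}-1)^2$. Since $|\ell_i|\le\log\Gamma$, it follows that $\mathbb E\ell_i^2=O(D_i)$. Hence
$$\partial_iF_a(0)=\mathbb E(e^{\ell_i}-1-\ell_i)=O(D_i),\qquad \partial_i\partial_kF_a(z)=O\big(\sqrt{D_iD_k}\big).\tag{7}$$
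The second bound holds because $-\nabla^2F_a$ is the covariance of $\ell$ under a tilted law whose density is at most $\Gamma^{2m}$.

**Choice of arms.** Let $S$ range over the scales $R,2R,4R,\dots$ that are at most $R/\beta$. Consider the box $\prod_{i\ne j}[0,b_i]$ with $b_i=\min(1,S/D_i)$, and note that $b_i^2D_i\le b_iD_i\le S$. Rescale this box to the unit cube. By (7), the functions $F_a/S$ then have bounded gradients and Hessians.

Lemma D.1 with $\theta=\beta S/R$ gives $O((\beta S/R)^{-(m-1)/2})$ arms whose envelope is within $\beta S^2/R$ of $\max_aF_a$ on the box. Let $A$ consist of these arms, for all $j$ and $S$, together with an arm attaining $H(e_i+e_j)$ for each pair. Summing the geometric series gives $|A|=O(\epsilon^{-(m-1)/2})$.

**Loss in the Hamiltonian.** Let $H'(p)=H_A(p)+\beta R\|p\|_1$. On $\mathbb R^m_+$ this is the Hamiltonian of a game with value $R(A)+\beta R$. We claim that, with $\eta=4\beta/R$,
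$$\frac1{H'(p)}\le\frac1{H(p)}+\eta\qquad\text{for all }p\in\Delta_m\text{ with }H(p)>0.\tag{8}$$
Let $p_j$ be a largest coordinate of $p$, and put $M=\max_{i\ne j}p_iD_i$. Since $p\ge p_i(e_i+e_j)$ for each $i\ne j$, we have $H_A(p)\ge M$. If $M>R/(2\beta)$, then (8) is immediate.

Otherwise, the smallest scale $S\ge M$ satisfies $S\le\max(R,2M)\le R/\beta$, and its box contains $(p_i)_{i\ne j}$. Therefore
$$H(p)-H'(p)\le\beta S^2/R-\beta R\le\eta M^2\le\eta\,H(p)H'(p),$$
which is (8).

**Loss in the value.** Suppose $H(q)\ge1$, and let $p=q+\eta\mathbb 1_{\operatorname{supp}q}$. Then $q\le(1-\eta/\|p\|_1)\,p$, so $1/H(p)\le1-\eta/\|p\|_1$. By (8) and homogeneity,
$$1/H'(p)\le1/H(p)+\eta/\|p\|_1\le1.$$
So (2) holds. Proposition 3.2 gives $R(A)+\beta R\ge R/(1+4m\beta)$, and hence $R(A)\ge(1-\epsilon)R$. □

### D.3. The lower bound in Theorem 5.1

**Reduction to a quadratic game.** For unit vectors $\mu=(\mu_1,\dots,\mu_m)$ in $\mathbb R^m$, define an arm by
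$$C_\mu=\big\{(\|z-\mu_i\|^2)_{i\in[m]}:\|z\|\le1\big\},\qquad\text{so that}\qquad H_\mu(p)=1-\Big\|\sum_ip_i\mu_i\Big\|^2\ \text{ on }\Delta_m .$$
To realize it, take $\mathcal X=\{\pm\sqrt m\,e_k:k\in[m]\}$ and $\nu^i(x)\propto e^{\gamma\,\mu_i\cdot x}$. The uniform law on $\mathcal X$ has mean zero and identity covariance. So (1) equals $\frac{\gamma^2}2H_\mu(p)+O(\gamma^3)$, uniformly in $p$. As $\gamma\to0$, all the $\nu^i$ tend to the uniform law, so the likelihood ratios tend to 1.

By (3), it suffices to find finitely many such arms for which $R(A)<(1-\epsilon)R$ whenever $|A|<c_1\epsilon^{-(m-1)/2}$. We may assume $\epsilon<1/400$, after decreasing $c_1$.

**The arms.** We use the conformal barycenter construction of Douady & Earle (1986). For $b\in\mathbb R^m$ with $\|b\|<1$, put
$$\rho_i=\frac{1-\|b\|^2}{\|b-e_i\|^2},\qquad\mu_i(b)=b+\rho_i(b-e_i).$$
Direct computation gives
$$\|\mu_i\|=1,\qquad\|\mu_i-\mu_j\|^2=2\rho_i\rho_j\ \ (i\ne j),\qquad\nabla_b\log\frac1{\rho_i}=\frac{2\mu_i}{1-\|b\|^2}.$$

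All but at most one of the $e_i$ are at distance at least $1/2$ from $b$, and all are at distance at least $1-\|b\|$. So for $q\in\Delta_m$ with $\|q\|_\infty<1/2$,
$$\sum_iq_i\log\frac1{\rho_i}\ge(1-2\|q\|_\infty)\log\frac1{1-\|b\|}-O(1).$$
The left side therefore has a minimizer $b$ in the open ball. At this minimizer $\sum_iq_i\mu_i(b)=0$, that is, $H_{\mu(b)}(q)=1$.

Such $q$ are dense in $P$ because $m\ge3$, and the functions $H_\mu$ are uniformly Lipschitz. So we can choose finitely many arms $\mu(b)$ with $\min_PH\ge1-\epsilon/4$. By Lemma 3.1(b), $R\ge1-\epsilon/4$.

**Each arm covers a small set.** Let $P_0=\{p\in\Delta_m:\|p\|_\infty\le2/5\}$, which has positive $(m-1)$-dimensional volume. Let $\theta=4\epsilon<1/100$. We show that
$$E_b=\{p\in P_0:H_{\mu(b)}(p)\ge1-\theta\}$$
is empty or has diameter $O(\sqrt\theta)$, uniformly in $b$.

Suppose first that $\|b\|\ge0.99$. For all but at most one $i$, we have $\|\mu_i-b\|=(1-\|b\|^2)/\|b-e_i\|\le0.04$. For $p\in P_0$ this gives $\|\sum_ip_i\mu_i\|\ge\frac35(0.99)-\frac25-0.04>0.1$. So $E_b$ is empty.

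Suppose next that $\|b\|\le0.99$. The $\mu_i$ are affinely independent. Indeed, if $\sum_i\xi_i=0$ and $\sum_i\xi_i\mu_i=0$, then $\sum_i\xi_i\|\mu_i-\mu_j\|^2=0$ for each $j$. This says that $\sum_{i\ne j}\rho_i\xi_i=0$ for each $j$, which forces $\xi=0$. By compactness, there is $\kappa=\kappa(m)>0$ with $\|\sum_i\xi_i\mu_i(b)\|\ge\kappa\|\xi\|$ for all such $b$ and all $\xi$ with zero sum. Hence $E_b$ has diameter at most $2\sqrt\theta/\kappa$.

Comparing volumes, we find $c_1>0$ such that every $A$ with $|A|<c_1\epsilon^{-(m-1)/2}$ leaves a point $p\in P_0$ with $H_A(p)<1-\theta$.

**Nature exploits the gap.** Until time $1/3$, Nature uses velocities that minimize $p\cdot v$. Let $y_i\le y_j$ be the two smallest coordinates at that time, and let $d=y_j-y_i$. Then
$$\frac{1-\theta}3\ge p\cdot y\ge\frac25y_i+\frac35y_j=\frac{y_i+y_j}2+\frac d{10}.\tag{9}$$
In particular, $d\le y_j<1$.

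Put $\alpha=3d/8$. For the remaining time, Nature answers each arm $\mu$ with $z=\frac{1-\alpha}2\mu_i+\frac{1+\alpha}2\mu_j$. Then $\dot y_i\le(1+\alpha)^2$ and $\dot y_j\le(1-\alpha)^2$. By the choice of $\alpha$, both coordinates end at most at
$$\frac{y_i+y_j}2+\frac23+\frac{3d^2}{32}\le1-\frac\theta3,$$
where we used (9) and $3d^2/32\le d/10$. Therefore
$$R(A)\le1-\tfrac{4\epsilon}3<(1-\epsilon)\big(1-\tfrac\epsilon4\big)\le(1-\epsilon)R.\qquad\square$$
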